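\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}\,}
\newcommand{\aff}{\mathcal{A}}
\newcommand{\Aff}{\mathbf{A}}
\newcommand{\ball}{\mathcal{B}}

\title{Distributed averaging by non-convex updates\\ on an arbitrary graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex pairwise updates average slowly on any graph with a sparse
cut, and non-convex updates are known to overcome one such cut. We
show that they overcome all cuts at once. On every connected
$n$-vertex graph with rate $1$ Poisson clocks on its edges, pairwise
sum-preserving linear updates of one real value per node reach
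accuracy $\epsilon$ in time $O(T_{sp}+\log^{11}n+\log(1/\epsilon))$,
where $T_{sp}$ is the time taken to spread a single rumor. No
algorithm, whatever its memory, reaches accuracy $1/(2n)$ in time
less than $T_{sp}/4$. Our algorithm assumes that nodes know the graph
and the time, share records of clock ticks, and compute exactly, and
its coefficients are very large. A second algorithm has bounded
coefficients and needs no knowledge of the time. It finds the exact
average with $O(n)$ updates, and its running time is optimal up to a
constant on graphs of bounded degree.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$,
$n\ge2$, whose edges carry independent Poisson clocks of rate $1$.
Two neighbors can communicate only when the clock of their edge
ticks. Node $v$ holds a real value $x_v$, the vector of values at
time $t$ is $X(t)$, and $x_{av}$ is the mean of the initial values.
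The {\it update with gain $\beta$} on an edge $uv$ is
$$(x_u,x_v)\ \longmapsto\ \big(x_u+\beta(x_v-x_u),\ x_v-\beta(x_v-x_u)\big).$$
These are all the linear updates of two values that preserve their
sum and leave equal values alone. Gain $\frac12$ averages the two
values and gain $1$ swaps them. The update is {\it convex} if
$\beta\in[0,1]$.

Narayanan \cite{cut} showed that convex updates need time
$\Omega(\min(|V_1|,|V_2|)/|E_{12}|)$ if a set $E_{12}$ of edges cuts
$G$ into connected graphs $G_1,G_2$ with vertex sets $V_1,V_2$. He
proposed using a very large gain on one cut edge, and waiting between
its uses for ordinary averaging to mix $G_1$ and $G_2$. This helps
only when both sides mix quickly, which on a complete binary tree,
for example, is true of no cut. A hierarchical scheme of the same
kind averages on a geometric random graph with $n^{1+o(1)}$
transmissions \cite{geo}. We ask how fast non-convex updates can
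average on a general graph.

The speed of ordinary gossip is governed by a spectral gap
\cite{boyd}. Additional variables improve the dependence on the gap
to a square root \cite{mgs,ehm}, and with many variables per node one
can average in time proportional to the diameter \cite{jss}. With one
variable and a fixed smooth rule, a path needs time $\Omega(n^2)$
\cite{ot}. Time-varying synchronous linear iterations that need not
preserve the sum give the exact average in twice the radius (see
\cite{hjov}). Convex pairwise updates can also give the exact average
\cite{kg,sljj}, but remain subject to the cut bound.

Outside the linear setting, Mosk-Aoyama and Shah \cite{ms} estimate
sums of positive numbers by spreading minima of random variables, in
$O(\epsilon^{-2})$ times the spreading time. In synchronous gossip on
an unknown graph of diameter $D$, information can be disseminated in
$O(D+\mathrm{polylog}\,n)$ rounds with long messages \cite{chkm}, and
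sums computed in $\tilde O(D+\sqrt n)$ rounds with short ones
\cite{dmp}. Those algorithms need less knowledge of $G$ than ours,
but are free to store, copy and forward data.

\begin{defn}
Let $\var X(t)=\frac1n\sum_v(x_v(t)-x_{av})^2$. The averaging time of
an algorithm is
$$T_{av}(\epsilon)=\sup_{X(0)}\ \inf\Big\{t:\ \p\big[\exists\,T>t,\
\var X(T)>\epsilon^2\,\var X(0)\big]<\tfrac1e\Big\}.$$
\end{defn}

The averaging time of \cite{cut} is the case $\epsilon=1/e$.

\begin{notation}
We write $L=\ln n$. A rumor passes along an edge whenever the edge
ticks and one endpoint is informed. Let $T_{sp}$ be the expected time
for a rumor to inform all of $V$, from the worst starting vertex. Let
$b(G)$ be the telephone broadcast time: the least number of rounds in
which some vertex can inform all others, if the calls in each round
form a matching.
\end{notation}

\begin{defn}
An algorithm belongs to $\Aff$ if at each tick it makes one update on
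the edge that ticked, with a real gain (possibly $0$). The gain may
depend on $G$, on $\epsilon$, on the time, and on the records of past
ticks held by the two endpoints, who pool their records at each tick.
It may not depend on the values.
\end{defn}

In such an algorithm, the single number $x_v$ is all that node $v$
ever retains about the data. Our first theorem is an elementary lower
bound.

\begin{theorem}\label{t:low}
Every algorithm that communicates only at ticks, with arbitrary
memory, messages and randomness, satisfies
$$T_{av}\big(\tfrac1{2n}\big)\ge\tfrac14T_{sp}\qquad\text{and}\qquad
T_{sp}=O\big(T_{av}(\tfrac1e)\log n+\log^2n\big).$$
\end{theorem}

The main result is that $\Aff$ meets the first of these bounds, up to
a constant factor and an additive polylogarithmic term.

\begin{theorem}\label{t:main}
For every connected $G$ and $0<\epsilon\le1/e$ there is an algorithm
$\aff\in\Aff$ with
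$$T_{av}(\epsilon)=O\big(T_{sp}+\log^{11}n+\log(1/\epsilon)\big).$$
The implied constant is absolute.
\end{theorem}

The gains and intermediate values of $\aff$ can be exponential in $n$
or larger. Theorem~\ref{t:main} is therefore a statement about exact
arithmetic. The next algorithm has bounded gains.

\begin{theorem}\label{t:exact}
On every connected $G$ there is a sequence of at most $12(n-1)$
updates, with gains in $[0,1]\cup\{-1\}$ and arranged in at most
$12b(G)+1$ matchings, that takes every $x$ to $x_{av}\one$. Any
sequence of updates with this effect needs $n-1$ updates and $b(G)$
matchings. An algorithm in $\Aff$ that does not use the time executes
the sequence with $T_{av}(0)=O(b(G))$. This is $O(\Delta^2T_{sp})$ if
$G$ has maximum degree $\Delta$.
\end{theorem}

On the complete binary tree, Theorem~\ref{t:exact} gives time
$O(\log n)$, against $\Omega(n)$ for convex updates.
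Theorem~\ref{t:main} can be much faster than the diameter. Take $k+1$
hubs in a row, and give each consecutive pair $k^2$ common neighbors
of degree two. The diameter and the convex lower bound are both of
order $n^{1/3}$. But a rumor passes from hub to hub in expected time
$O(1/k)$, so $T_{sp}=O(\log n)$ and $\aff$ takes polylogarithmic
time. Finally, \cite{cut} bounds the averaging time by $O(\log n)$
times the sum of the ordinary averaging times of $G_1$ and $G_2$. Up
to an additive polylogarithmic term, this follows from
Theorem~\ref{t:main} on applying Theorem~\ref{t:low} to $G_1$ and
$G_2$.

\subsubsection*{Algorithm $\aff$}

We divide $V$ into connected {\it cells} of bounded diameter. Each
cell $A$ has a distinguished vertex $z_A$, and stores a few numbers
as differences between the values of its other vertices. Fix a root
cell $O$ and let $\zeta$ be the initial value of $z_O$.

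\begin{enumerate}
\item Every cell $A$ finds $x_{z_A}-\zeta$.
\item Every cell computes its surplus $\sum_{v\in A}(x_v-\zeta)$, and
the surpluses are moved to $O$.
\item The root announces $x_{av}-\zeta$, and each cell $A$ receives
$|A|$ times this amount.
\item Ordinary averaging is run inside each cell.
\end{enumerate}

Section~\ref{s:main} realizes these phases by updates, and there are
two difficulties. First, a rumor owes its speed to edges that happen
to tick early, and cannot wait for them to tick again. We must carry
a number along such a route without destroying the values on it.
Second, many numbers must travel at once, and their routes must be
kept apart although they are not known in advance. We handle the
first with signals of widely different sizes, and the second with a
hierarchy of metrics that interpolates between graph distance and
passage time.

\section{Limitations of arbitrary algorithms}

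The following is an exponential form of a lemma of Aldous
\cite[Lemma 1]{aldous}, who also applied his lemma to passage times.

\begin{lemma}\label{l:conc}
Let $\tau$ be a hitting time of a finite continuous-time Markov chain
$(S_t)$, with $h(S)=\E_S\tau$ finite. Suppose $0\le h(S)-h(S')\le1$
for every possible transition $S\to S'$. Then
$$\p[\tau\le t]\le e^{2t-\E\tau},\qquad \p[\tau>t]\le e^{\E\tau-t/2}.$$
\end{lemma}

\begin{proof}
Let $q$ denote the transition rates. Before time $\tau$ we have
$\sum_{S'}q(S,S')(h(S)-h(S'))=1$. For $y\in[0,1]$, $e^y-1\le2y$ and
$e^{-y}-1\le-y/2$. Hence $e^{-h(S_t)-2t}$ and $e^{h(S_t)+t/2}$,
stopped at $\tau$, are supermartingales. This gives
$\E e^{-2\tau}\le e^{-\E\tau}$ and $\E e^{\tau/2}\le e^{\E\tau}$, and
Markov's inequality finishes the proof.
\end{proof}

Let $\rho(u,v)$ be the expected time for a rumor to pass from $u$ to
$v$. It is symmetric by time reversal, and obeys the triangle
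inequality by the strong Markov property. Lemma~\ref{l:conc} applies
to the informed set, because a given neighbor of that set joins it
within expected time $1$. In particular a union bound gives
\begin{equation}\label{e:sp}
T_{sp}\le2\max\rho+2L+2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Let $t>T_{av}(\epsilon)$. Run the algorithm on two inputs, with the
same clocks and internal randomness. With probability at least
$1-2/e>1/4$, both runs have the required accuracy at time $t$. For a
constant input this means that all values equal that constant. A node
that has heard no rumor from a vertex where the inputs differ holds
the same value in both runs.

Take $\epsilon=1/(2n)$, and as inputs $0$ and the basis vector $e_u$.
If the second run is accurate, no node holds $0$ in it. So the rumor
from $u$ informs everyone by time $t$ with probability at least
$1/4$. Repeating over independent intervals gives $T_{sp}\le4t$.

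Now take $\epsilon=1/e$, and put $s=2t+4L$ and
$k=\lceil\log_2n\rceil$. By Lemma~\ref{l:conc}, except with
probability $n^{-2}\le1/4$, no rumor travels a $\rho$-distance
greater than $s$ by time $t$. Suppose $\max\rho>2sk$. Then some ball
of radius $sk$ has at most $n/2$ vertices. Among the concentric balls
of radii $0,s,\dots,sk$ there are consecutive ones $U\subseteq U'$
with $|U'|\le2|U|$. Compare the inputs $\one$ and $\one_{U'}$, the
second of which has mean $m\le1/2$. With positive probability the
second run is accurate and all of $U$ holds the value $1$. Then
$$e^{-2}\ \ge\ \frac{\var X(t)}{\var X(0)}\ \ge\
\frac{|U|(1-m)^2}{|U'|(1-m)}\ \ge\ \frac14,$$
which is false. So $\max\rho\le2sk$, and (\ref{e:sp}) completes the
proof.
\end{proof}

\section{Using one non-convex gain}

The update on $e=uv$ has the symmetric matrix $I-\beta Q_e$, where
$Q_e=(e_u-e_v)(e_u-e_v)^T$. Reversing a sequence of updates therefore
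transposes its matrix.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
On a path $u,v,w$ with values $(y,y',y'')$, put $r=(y'+y'')/2$. Apply
gain $\frac12$ on $vw$, gain $1$ on $uv$, gain $-1$ on $vw$ and gain
$\frac12$ on $uv$. The values become in turn
$$(y,r,r),\quad(r,y,r),\quad(r,\,2y-r,\,2r-y),\quad(y,\,y,\,2r-y).$$
We say that this {\it copies $u$ to $v$ at the expense of $w$}.

Fix a broadcast in $b=b(G)$ rounds in which each vertex other than
the root is called once, by its parent. We make two passes.

The first pass is the familiar convex aggregation on a tree (see
\cite{kg}), and goes through the rounds backwards. When a call from
$p$ to $v$ is reached, $p$ and $v$ hold the means of two disjoint
sets of initial values, of sizes $n_p$ and $n_v$. Gain
$n_v/(n_p+n_v)$ gives $p$ the mean of the union. At the end the root
holds $x_{av}$.

The second pass goes through the rounds forwards, and treats a call
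from $p$ to $v$ as follows.
\begin{itemize}
\item If $v$ has a child $w$, copy $p$ to $v$ at the expense of $w$.
\item If $v$ is a leaf and $p$ calls another child $w$ later, swap
$p$ and $v$, then copy $v$ to $p$ at the expense of $w$.
\item If $v$ is a leaf and is the last child of $p$, {\it skip} $v$.
\end{itemize}
In the first two cases $w$ has not yet been called, and the triples
$\{p,v,w\}$ of one round are disjoint. By induction, every vertex
that is not skipped ends with $x_{av}$.

Let $M$ be the matrix of the two passes. We have shown that
$M^Te_v=\frac1n\one$ whenever $v$ is not skipped. Skipped vertices
have distinct parents, which are not skipped. Let $\Pi$ swap each
skipped vertex with its parent. Then $\Pi Mx-x_{av}\one$ has sum zero
and vanishes on the skipped vertices, so $M^T$ annihilates it. Since
$M^T\one=\one$,
$$M^T\Pi Mx=x_{av}\one .$$
This uses at most $12b+1$ matchings. With $m$ skipped vertices, it
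uses at most $2(6(n-1)-5m)+m\le12(n-1)$ updates. Conversely, any exact
sequence takes $e_u$ to a vector with no zero entry, and so contains
a broadcast from $u$. This gives both lower bounds.

With Poisson clocks, make each update at the first tick of its edge
after both endpoints have finished their earlier updates. The waiting
times are independent exponentials, and each update has at most two
immediate predecessors. With $k=12b+1$, the finishing time is thus a
maximum of at most $12n2^k$ sums of at most $k$ exponentials each. It
exceeds $t$ with probability at most $12n4^ke^{-t/2}$. Since
$n\le2^b$, we get $T_{av}(0)=O(b)$.

Lastly, if $D$ is the diameter then $b\le\Delta D$. A rumor travels
$D$ edges by time $t=D/(2e\Delta)$ with probability at most
$(\Delta t)^D/D!\le\frac12$. Hence $T_{sp}\ge D/(4e\Delta)$.
\end{proof}

\section{Using arbitrary gains}\label{s:main}

We now prove Theorem~\ref{t:main}. By Theorem~\ref{t:exact} we may
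assume that $n$ exceeds a large absolute constant.

\subsection{Cells and local instructions}

Let $K=41$. In a rooted spanning tree of $G$, repeatedly cut off a
lowest vertex whose remaining subtree has at least $K$ vertices,
together with that subtree. Attach what is finally left to the last
piece. The pieces are the {\it cells}. Each is a tree with at least
$K$ vertices, and has a center whose removal leaves components of
fewer than $K$ vertices. Its diameter is less than $2K$, although its
size may be large. Let $H_0$ be the graph on the cells in which two
cells are adjacent if an edge of $G$ joins them.

In each cell $A$ fix a vertex $z_A$, the {\it probe}, and $20$
disjoint ordered pairs of other vertices, the {\it registers}. The
{\it content} of a register $(a,a')$ is $(x_a-x_{a'})/2$. To add $y$
to the register is to add $y(e_a-e_{a'})$ to $x$. This changes
neither the probe nor the sum of the cell.

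A {\it layer} is a set of edges with prescribed gains. We execute it
in a {\it slot} of duration $20L$, each edge updating at its first
tick. With probability at least $1-n^{-18}$ every edge of $G$ ticks
in the slot, but we do not control the order.

\begin{defn}
A matrix is $k$-quick if it can be approximated arbitrarily well by
products of $k$ layers, uniformly over the orders within the layers.
It is quick if $k$ is bounded by an absolute constant.
\end{defn}

Transposes of quick matrices are quick, and so are products of
boundedly many. Constructions on disjoint sets of vertices can share
their slots.

We build quick matrices by conjugation, in the spirit of the register
programs of Ben-Or and Cleve \cite{bc}. A layer with gains
$\delta c_e$ has matrix $I-\delta Q+R$, where $Q=\sum c_eQ_e$ and
$R=O(\delta^2)$ is a linear combination of products of the $Q_e$.
Suppose that $N^2=0$ and that $NQ_e=0$ for each edge of the layer.
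Then as $\delta\to0$,
\begin{equation}\label{e:conj}
(I-N/\delta)(I-\delta Q+R)(I+N/\delta)
=I+(R-\delta Q)(I+N/\delta)\ \longrightarrow\ I-QN .
\end{equation}
So if $I+sN$ is $k$-quick for all real $s$, then $I-QN$ is
$(2k+1)$-quick.

\begin{lemma}\label{l:quick}
{\rm(a)} Let $Z$ be a subtree of $G$ of diameter at most $3K$, let
$p\ne q$ be vertices of $Z$, and let $\phi$ be supported on $Z$ with
sum zero. Then $I+\phi(e_p-e_q)^T$ is quick, using only edges of $Z$.

{\rm(b)} Let some cells be senders, each of which chooses an adjacent
cell that is not a sender. Mark one vertex in every chosen cell. For
a sender $A$, let $w_A$ be the marked vertex of its chosen cell, and
let $\psi_A=e_a-e_{a'}$ for a register $(a,a')$ of $A$. Then for all
real $c_A$, the matrix $I+\sum_Ac_A(e_{w_A}-e_{z_A})\psi_A^T$ is
quick.
\end{lemma}

\begin{proof}
(a) Conjugating by at most $3K$ swaps, we may assume that $pq$ is an
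edge of $Z$. Put $\psi=e_p-e_q$. The matrix
$D_\lambda=I+\frac{\lambda-1}2\psi\psi^T$ is a single update. If
$\phi=\phi'+c\psi$ with $\phi'\perp\psi$, then
$I+\phi\psi^T=D_{1+2c}(I+\phi'\psi^T)$. So we may assume
$\phi\perp\psi$. Multiplying matrices of this kind adds their vectors
$\phi$.

Measure depth in $Z$ from $\{p,q\}$, and induct on the greatest depth
in the support of $\phi$. At depth $0$ we have $\phi=0$. To pass from
$d$ to $d+1$, it is enough to produce one such vector, supported at
depths at most $d+1$, with prescribed entries at depth $d+1$. Use the
layer of edges of $Z$ between depths $d$ and $d+1$. If $d=0$, then
$$D_\delta(I-\delta Q+R)D_{1/\delta}\ \longrightarrow\
I-\tfrac12(D_0Q\psi)\psi^T,$$
and the entry of $-\frac12D_0Q\psi$ at the deeper end of $e$ is
$\pm c_e/2$. If $d\ge1$, let $\chi$ be $1$ at depth $d$, equal at $p$
and $q$, zero elsewhere, and of sum zero. Apply (\ref{e:conj}) with
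$N=\chi\psi^T$. The entry of $-Q\chi$ at the deeper end of $e$ is
$c_e$. In both cases the entries can be prescribed.

(b) For each sender $A$ take an edge from a vertex $v_A\in A$ to the
chosen cell, and continue it along the tree of that cell to $w_A$.
The transposition of two vertices in a cell is quick by (a).
Conjugating by such transpositions, we may assume that
$v_A\notin\{a,a',z_A\}$. The product of any two terms of the sum is
zero, so we may treat the boundedly many path lengths one at a time.

Suppose then that all the paths have the same length. Let $N_i$ be
the sum in the statement with $w_A$ replaced by the $i$th vertex of
its path, $v_A$ being the $0$th. By (a), $I+sN_0$ is quick for all
$s$. Let $Q$ be the sum of $Q_e$ over the distinct edges that lead
from an $i$th vertex to the next vertex of its path. Each $i$th
vertex lies on exactly one of these edges, and none of them touches
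the vertices $a,a',z_A$ of a sender. Hence $-QN_i=N_{i+1}-N_i$, and
by (\ref{e:conj}) the matrix $I+sN_{i+1}=(I+sN_i)(I-sQN_i)$ is quick.
\end{proof}

We can now execute the following {\it instructions} in time $O(L)$,
to any accuracy, in any set of cells at once. In the last four, each
participating cell $A$ chooses one adjacent cell $B$.
\begin{itemize}
\item {\sc Compute}: add to a register of $A$ any linear function of
the values in $A$ that vanishes on constants. This includes clearing,
scaling and copying registers.
\item {\sc Send}: move an amount equal to the content of a register
of $A$ from $z_A$ to $z_B$.
\item {\sc Push}: add the content of register $i$ of $A$ to register
$i'$ of $B$, where $i'\ne i$.
\item {\sc Compare}: add $x_{z_B}-x_{z_A}$ to a register of $A$.
\item {\sc Pull}: add the content of register $i'$ of $B$ to register
$i$ of $A$, where $i'\ne i$.
\end{itemize}
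{\sc Compute} is the transpose of (a). {\sc Send} is one use of (b),
{\sc Push} is two uses, and {\sc Compare} and {\sc Pull} are
transposes of matrices of these two kinds. To ensure that no chosen
cell is a sender, color the graph of choices with three colors, which
is possible since its out-degrees are at most one. The color classes
then act in turn. Their order does not matter, because none of these
four instructions alters what it reads.

\subsection{Flooding}

One more instruction lets a number travel at the speed of a rumor. In
each cell $B$ we reserve a {\it scratch} register $(s_B,s_B')$ for
it.
\begin{itemize}
\item {\sc Flood}: we are given disjoint {\it territories}, each a
union of cells, with one source cell and some target cells in each.
Clear the scratch registers, and add the content of register $i$ of
each source to register $i'\ne i$ of each of its targets.
\end{itemize}

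\begin{lemma}\label{l:flood}
For any $t$ and any prescribed accuracy, there is a procedure in
$\Aff$ for {\sc Flood} that consists of an interval of length $t$ and
$O(L)$ slots. It succeeds provided that every edge ticks in every
slot and that, during the interval, a rumor confined to each
territory gets from a fixed vertex of the source to some vertex of
every target.
\end{lemma}

\begin{proof}
Consider one territory, with source register $(a,a')$, and put
$g=e_a-e_{a'}$. After clearing the scratch registers we have
$x=yg+x'$, where the source and scratch registers of $x'$ have
content zero. Let $\phi$ be the vector that adds $1$ to register $i'$
of each target. We must send $g$ to $g+\phi$ and nearly fix $x'$.

We treat quick matrices as exact for now. Let $\delta\to0$, let
constants in estimates involving $\delta$ depend on $n$, and put
$\Lambda=\delta^{-n}$. We follow the image $w$ of $g$, which does not
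depend on the data.

{\it Spreading.} Multiply the source content by $\Lambda$. This fixes
$x'$ and makes $w=\Lambda g$. Declare $a$ and $a'$ informed, with
depth $0$. During the interval, suppose that an edge of the territory
ticks between an informed vertex $p$ and an uninformed vertex $v$.
Then $v$ becomes informed, with parent $p(v)=p$ and depth
$d(v)=d(p)+1$. We choose the gain that moves the amount
$$q_v=v\,\Lambda\,\delta^{d(v)}$$
from $w_p$ to $w_v$. (Recall that vertices are integers.) At that
moment $w_v=0$ and $|w_p|\ge(1-O(\delta))\Lambda\delta^{d(p)}$, so
the gain is $O(\delta)$. At the end of the interval,
\begin{equation}\label{e:w}
w=\Lambda g+\sum_vq_v(e_v-e_{p(v)}).
\end{equation}

For a cell $B$ with an informed vertex, let $m_B$ be the largest
value of $\Lambda\delta^{d(v)}$ in $B$. Depths are at most $n-2$, so
$m_B\ge\delta^{-2}$. The entries of (\ref{e:w}) in $B$ are integer
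multiples of $m_B$, up to $O(\delta m_B)$, and this remains true if
any terms of the sum are deleted. With all terms present, the integer
at an informed vertex of least depth in $B$ differs from that at
every other vertex of $B$. So some two entries of $w$ in $B$ differ
by at least $m_B/2$.

{\it Repair.} If $w_p\ne w_q$, we can add a vector $u$ of sum zero to
$w$ by applying
\begin{equation}\label{e:add}
I+u\,(e_p-e_q)^T/(w_p-w_q).
\end{equation}
Each cell $B$ with an informed vertex first uses the two entries just
found to add $\sqrt\delta\,m_B(e_{s_B}-e_{s_B'})$ to $w$. Whichever
terms of the sum in (\ref{e:w}) are deleted afterwards,
$w_{s_B}-w_{s_B'}$ equals $2\sqrt\delta\,m_B+O(\delta m_B)$ plus an
integer multiple of $m_B$. Its absolute value is therefore at least
$\sqrt\delta\,m_B$.

Using $(p,q)=(s_B,s_B')$, the cell $B$ next adds its part of $\phi$,
and deletes the terms of (\ref{e:w}) with $p(v)\in B$. All these
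vectors have size $O(\delta m_B)$. Those supported in one cell are
handled in a single round. For the rest, label the cells by distinct
strings of $\lceil\log_2n\rceil$ bits, and hold a round for each
position and bit value. The cells having that bit are {\it active}. A
term is deleted in the first round in which the cell of $p(v)$ is
active and the cell of $v$ is not. An active cell then works on its
own tree with some edges $p(v)v$ attached. These trees are disjoint,
since each $v$ has one parent, so Lemma~\ref{l:quick}(a) applies.
Every matrix (\ref{e:add}) that we have used is $I+O(\sqrt\delta)$.

{\it Finishing.} Clear the scratch registers and divide the source
content by $\Lambda$. Now $w=g+\phi$ exactly. This last operation has
norm $1$ and fixes $x'$, so the image of $x'$ is
$x'+O(\sqrt\delta\,\|x'\|)$.

The spreading has finitely many possible outcomes. We may therefore
choose first $\delta$, and then the approximations to the quick
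matrices, to obtain the prescribed accuracy in all cases. The gains
used in spreading are known to the endpoints. Those used in repair
depend only on depths and parents within a bounded distance, which
are learned in $O(1)$ slots without updates.
\end{proof}

\subsection{A hierarchy of graphs}

We next find territories that a rumor need not leave. For a graph
$H_j$ on the cells, write $d_j$ for its distance and $\ball_j(A,r)$
for its balls. Put $\kappa=\lceil40L\rceil$.

\begin{lemma}\label{l:hier}
There are graphs $H_0\subseteq H_1\subseteq\dots\subseteq H_J$ on the
cells, with $J=O(L)$, such that for $j\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $d_{j-1}\le\kappa\,d_j$, and $H_J$ has diameter at most
$\lceil2T_{sp}/L^2\rceil$.
\item[(ii)] For each edge $AB$ of $H_j$ there is an $H_0$-path
$P_{AB}$ from $A$ to $B$ inside $\ball_j(A,80)$.
\item[(iii)] With probability at least $1-n^{-12}$, a rumor started
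at a given vertex of a cell $A$ and confined to $\ball_j(A,160)$
meets every cell of $\ball_j(A,80)$ within time $O(L^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta_j=2^{j-J}L$, where $J$ is least such that
$\eta_1\le n^{-2}$. Consider an auxiliary process in which each edge
ticks at rate $\eta_j$, and one further {\it jump} clock ticks at
rate $1$. A {\it route} may wait, may cross an edge when it ticks,
and at a jump may go to any vertex in the same or an adjacent cell.
Let $\rho_j(u,v)\le n$ be the expected time until some route from $u$
reaches $v$. It is symmetric by time reversal.

The set of vertices reachable from $u$ is an increasing Markov chain.
Each of its transitions adds only vertices that a jump would add, and
a jump comes in expected time $1$. So Lemma~\ref{l:conc} applies.
Doubling the rate of all clocks halves the expected times, and hence
$\rho_j\le\rho_{j-1}\le2\rho_j$ for $j\ge2$.

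Join $A$ and $B$ in $H_j$ if $\rho_j(u,v)\le20L$ for some $u\in A$
and $v\in B$. These graphs increase with $j$. They contain $H_0$,
since $\rho_j\le1$ within a cell and between adjacent cells. Divide
time into windows of length $L$. Call a window {\it regular} if no
route within it links two vertices with $\rho_j>20L$. By
Lemma~\ref{l:conc}, a window fails to be regular with probability at
most $n^2e^{2L-20L}=n^{-16}$. During a regular window, a route stays
within $d_j$-distance $1$ of the cell where it began the window.

Let $u\in A$ and $v\in B$. With probability at least $\frac12$, a
route from $u$ reaches $v$ by time $2\rho_j(u,v)$. With positive
probability the windows that it uses are also all regular. Thus
\begin{equation}\label{e:dist}
d_j(A,B)\le\lceil2\rho_j(u,v)/L\rceil .
\end{equation}
As $\rho_J\le T_{sp}/L$, this bounds the diameter of $H_J$. For
$j\ge2$ it also gives $d_{j-1}\le80\,d_j$. For $j=1$, the total rate
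of all clocks is at most $2$, and each tick advances a route by at
most one edge of $H_0$. So $d_0(A,B)\le2\rho_1(u,v)$, and
$d_0\le40L\,d_1$. This proves (i).

If $AB$ is an edge of $H_j$, then $\rho_j(u,v)\le20L+2$ for all
$u\in A$ and $v\in B$. By Lemma~\ref{l:conc}, with probability
$1-O(n^{-16})$ a route from $u$ reaches $v$ within $80$ windows, all
regular. It stays in $\ball_j(A,80)$, which gives (ii).

Concatenate at most $80$ such routes. With probability
$1-O(n^{-15})$, every cell of $\ball_j(A,80)$ is reached from $u$
within auxiliary time $6400L$ by a route in $\ball_j(A,160)$, and
there are $O(L)$ jumps in this time. Now embed the auxiliary process
in the real one. A stretch of length $t$ between jumps becomes a real
interval of length $\eta_jt$. Each jump becomes $4K$ slots, which
suffice for a rumor to cross any two adjacent cells without leaving
them. The real time used is $O(\eta_jL+L^2)=O(L^2)$, proving (iii).
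\end{proof}

\subsection{Schedules}

This subsection is deterministic. Some cells carry a {\it token}. In
a {\it step of level $j$}, some tokens move simultaneously, each
along one edge of $H_j$, and tokens that end on the same cell
coalesce. A set of moves of level $j$ is {\it $c$-separated} if
$j=0$, or if their starting cells are at pairwise $d_j$-distance
greater than $c$. A {\it $c$-separated schedule} is a sequence of
$c$-separated steps. Throughout, $c\ge3$ is an integer and
$1\le j\le J$.

Tokens that are close at one level cannot move at that level
together. The next lemma lets them merge by descending the hierarchy.

\begin{lemma}\label{l:merge}
Let $S$ be a set of tokens, each within $d_j$-distance $c$ of another
token of $S$. There are a partition of $S$ into groups of size at
least two, and a $c$-separated schedule of at most $2\kappa cj$ steps
of levels below $j$, with the following property. Each group can be
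assigned a cell within $d_j$-distance $2\kappa cj$ of the starting
cells of all its members, so that every token of $S$ ends on one of
the assigned cells.
\end{lemma}

\begin{proof}
Call a token {\it lonely at level $i$} if no other token of $S$ is
within $d_i$-distance $c$ of it. We treat $i=j-1,\dots,0$ in turn,
assuming that no token is lonely at level $i+1$. Join two tokens if
they are within $d_i$-distance $\kappa c$. By Lemma~\ref{l:hier}(i)
this graph has no isolated vertex, so it is spanned by disjoint
stars, each with a hub and at least one leaf.

Suppose $i\ge1$. For $\kappa c$ steps, let every leaf that is lonely
at level $i$ move along a shortest $H_i$-path toward its hub. For
$\kappa c$ more steps, let every lonely hub move toward a fixed one
of its leaves. Only lonely tokens move, so these steps are
$c$-separated and no two tokens of $S$ meet. Two tokens that come
within distance $c$ never move again at this level. Hence no leaf is
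lonely after the first part, and no token after the second.

For $i=0$, move every token to a nearest hub along a breadth-first
forest of $H_0$ rooted at the hubs. This takes at most $\kappa c$
steps. The groups are these last stars, each assigned the cell of its
hub. The distance bound holds because $d_j\le d_i$ for $i\le j$.
\end{proof}

We call this schedule a {\it merge}. A token outside $S$ stays where
it is during a merge, unless it is absorbed by a token of $S$ that
lands on it.

Fix a root cell $O$ and a breadth-first tree of $H_j$ from it, and
call $d_j(O,A)$ the depth of $A$. An {\it $\ell$-advance} is a
sequence of $2\ell$ steps of level $j$. In its $s$th step, only
tokens of depth congruent to $-s$ modulo $\ell$ may move, and each
moves to its parent.

\begin{lemma}\label{l:gather}
Let $\ell\ge2\kappa cj$ be an integer, and let all tokens have depth
at most $R$. There is a $c$-separated schedule that brings them all
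to $O$ in $O(R/\ell+L)$ rounds. Each round is an $\ell$-advance
followed by a (possibly empty) merge. No token ever has depth greater
than $R+O(\ell L)$.
\end{lemma}

\begin{proof}
In an advance, move a token whenever its depth is positive and
permits the move, and no other token is within $d_j$-distance $c$.
Two tokens within distance $c$ remain so for the rest of the advance.
At its end, apply Lemma~\ref{l:merge} to the set $S$ of all such
tokens. A token outside $S$ was never obstructed, so it has lost at
least $\ell$ in depth or is at $O$.

Let $\Phi$ be the sum over tokens of $e^{\mathrm{depth}/(4\ell)}$. A
group in the merge is replaced by at most one token, whose
contribution is at most $\frac12e^{1/4}<e^{-1/4}$ times that of the
group. So a round takes $\Phi$ to at most $e^{-1/4}\Phi+1$. After $k$
rounds,
$$\Phi\le n\,e^{R/(4\ell)-k/4}+5 .$$
This bounds the depths at the ends of rounds, and within a round they
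grow by at most $\ell$. After $\lceil R/\ell+4L\rceil$ rounds there
are at most six tokens, all of depth less than $8\ell$. Bring them to
$O$ one at a time, each by eight advances in which it alone moves.
\end{proof}

\subsection{Analysis}

We first regard the instructions as exact. Let each token carry a
number, kept in a register of its cell, and let numbers add when
tokens coalesce. A $320$-separated step can then be executed in time
$O(L^2)$. At level $0$ we use {\sc Push}. At level $j\ge1$, a move
from $A$ to $B$ is a {\sc Flood} with territory $\ball_j(A,160)$.
These territories are disjoint, and Lemmas~\ref{l:flood} and
\ref{l:hier}(iii) give the time. In both cases {\sc Compute} then
clears the numbers that have left and adds in those that have
arrived.

\begin{lemma}\label{l:diff}
There is an integer $c=O(L^3)$, $c\ge322$, with the following
property. Given a $c$-separated set of moves of one level, we can
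place $x_{z_A}-x_{z_B}$ in a register of $A$, for every move from $A$
to $B$, in time $O(L^5)$ and without using {\sc Send}.
\end{lemma}

\begin{proof}
At level $0$ use {\sc Compare}. At level $j\ge1$, each cell of
$P_{AB}$ other than $B$ finds the difference between its probe and
the next probe on the path, and takes a token carrying this number.
The numbers sum to $x_{z_A}-x_{z_B}$. Bring them to $A$ by
Lemma~\ref{l:gather}, with separation $320$, $R=80$ and
$\ell=640\kappa J=O(L^2)$. This takes $O(L^3)$ steps. All tokens and
territories stay in $\ball_j(A,r)$ for a fixed integer $r=O(L^3)$,
which we take to be at least $161$. With $c=2r$ these balls are
disjoint, so all the moves can be treated simultaneously.
\end{proof}

Take this $c$ and put $\ell=(c+1)\lceil L^5\rceil=O(L^8)$. Place a
token on every cell, and fix the schedule given by
Lemma~\ref{l:gather} with $j=J$ and $R=\lceil2T_{sp}/L^2\rceil$. The
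phases of $\aff$ are carried out as follows, with fewer than $20$
registers per cell.

\medskip\noindent{\it Phase 1.} Clear all registers, and go through
the schedule backwards. We maintain that each cell $A$ with a token
holds $o_A=x_{z_A}-\zeta$. This is true at the end of the schedule,
where only $O$ has a token. To undo a move from $A$ to $B$, copy
$o_B$ to $A$ and add $x_{z_A}-x_{z_B}$. The copy is a {\sc Pull} at
level $0$. At level $j\ge1$ it is a {\sc Flood} in $\ball_j(B,160)$,
and these balls are disjoint because $c\ge322$. On reaching the start
of the schedule, every cell $A$ holds $o_A$.

The differences come from Lemma~\ref{l:diff}. A merge has $O(cL^2)$
steps, and we apply the lemma to each, in total time
$O(cL^7)=O(\ell L^2)$.

For an advance we find all the differences beforehand. One register
per cell is enough, since a cell has only one parent. Sort the
$2\ell$ steps into $2(c+1)$ batches, according to whether $s\le\ell$
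and to the residue of $s$ modulo $c+1$. Moves from different steps of
a batch start at depths that differ by a nonzero multiple of $c+1$.
The moves of a batch therefore form a $c$-separated set, and one
application of the lemma serves them all. So an advance costs
$O(cL^5+\ell L^2)=O(\ell L^2)$. The whole phase takes time
\begin{equation}\label{e:time}
O\big((R/\ell+L)\,\ell L^2\big)=O(RL^2+\ell L^3)=O(T_{sp}+L^{11}).
\end{equation}

\medskip\noindent{\it Phase 2.} Each cell $A$ uses {\sc Compute} to
give its token the number
$$\sum_{v\in A}(x_v-x_{z_A})+|A|\,o_A=\sum_{v\in A}x_v-|A|\zeta .$$
Execute the schedule forwards, and move the corresponding amount along
with each number. At level $0$ this takes one {\sc Send}. At higher
levels, make all cells of $P_{AB}$ targets of the {\sc Flood}. Then
all of them except $B$ simultaneously {\sc Send} the number to the
next cell of the path. After each step, the sum of every cell $A$ is
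$|A|\zeta$ plus the number on its token, if it has one. At the end
the only token is at $O$, and carries $ny$, where $y=x_{av}-\zeta$.
The time is again bounded by (\ref{e:time}).

\medskip\noindent{\it Phase 3.} {\sc Flood} $y$ from $O$ to all
cells, with territory $V$. By Lemma~\ref{l:conc}, an interval of
length $O(T_{sp}+L)$ suffices with probability $1-n^{-12}$. Take a
spanning tree of $H_0$ rooted at $O$, and let $n_A$ be the number of
vertices of $G$ in the subtree of $A$. All cells $A\ne O$
simultaneously {\sc Send} $-n_Ay$ to their parents. Every cell $A$
now has sum $|A|(\zeta+y)=|A|x_{av}$. Clear all registers.

\medskip\noindent{\it Errors and Phase 4.} Updates are linear and fix
constants, so we may assume $x_{av}=0$. Let $\|\cdot\|$ be the
Euclidean norm, and let $P$ be the projection that averages each
cell. With exact instructions, Phases 1--3 apply a fixed matrix $U$,
and $PUx=0$. Each entry of $Ux$ away from the probes is an initial
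value or the mean of two. The cell sums vanish, so
$\|Ux\|\le n^{3/2}\|x\|$.

The list of instructions is finite and is determined by $G$. We can
therefore fix their accuracies in advance so that, if all succeed,
the matrix $M$ actually applied satisfies $\|M-U\|\le\epsilon/2$.
Since $T_{sp}\le n$, there are $O(n^3)$ slots and territories in all,
and each fails with probability at most $n^{-12}$. (A gain left
undefined by a failure is taken to be $0$.) So with probability
$1-o(1)$,
$$\|PMx\|\le\tfrac\epsilon2\|x\|,\qquad\|Mx\|\le2n^{3/2}\|x\| .$$

In Phase 4, use gain $\frac12$ at every tick of an edge of a cell's
tree. This does not change $PX$. In a cell, the path from any vertex
to the center has at most $K$ edges, and each edge lies on at most
$K$ such paths. By the Cauchy--Schwarz inequality,
$\|X-PX\|^2\le K^2\sum_{uv}(x_u-x_v)^2$, where the sum is over the
edges of the cell trees. An update on $uv$ lowers the left side by
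$(x_u-x_v)^2/2$. Hence
$$\frac d{dt}\,\E\|X-PX\|^2\le-\frac1{2K^2}\,\E\|X-PX\|^2 .$$
By Markov's inequality, after time $O(\log(n/\epsilon))$ we have
$\|X-PX\|\le\frac\epsilon2\|x\|$ with probability at least $1-1/n$.
The algorithm then stops. With probability $1-o(1)$, we have
$\|X(T)\|\le\epsilon\|x\|$ at all later times $T$. Adding the
durations of the four phases proves Theorem~\ref{t:main}.
\hfill$\Box$

\end{document}
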